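# How Many Voters Can Receive Their Fair Share in Participatory Budgeting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting, it is not always possible to give every voter their fair share of the resources, even up to one project. We determine for how many voters this is possible in the worst case. Within the budget limit, the answer is exactly two, for any number $n\ge2$ of voters. If we keep the fair shares fixed and overspend by a factor of $1+\varepsilon$, with $(\ln n)/n\le\varepsilon\le 1/2$, it is $\Theta(\sqrt{\varepsilon n\log(1/\varepsilon)})$. We also find the order for every other $\varepsilon$, and the exact factor needed to reach all voters. In terms of the number $m$ of projects, the fraction of voters that can always be reached within the budget is $\Theta(1/m)$. It becomes $\Theta((\log m)/m)$ for fair share up to $k$ projects, for every fixed $k\ge2$.

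## 1 Introduction

Participatory budgeting (PB) lets citizens vote on which public projects to fund. One way to judge the outcome is to ask how much money was spent on each voter. The *share* (Lackner, Maly and Rey, 2021) measures this by splitting the cost of every funded project evenly among its supporters. Maly, Rey, Endriss and Lackner (2023) built a theory of fairness on this notion. Its ideal is *fair share* (FS): each of the $n$ voters should receive a share of $1/n$ of the budget, or as much as their ballot permits.

Maly et al. found FS to be satisfiable in only one of 353 real elections. They also gave a three-voter election in which even *fair share up to one project* (FS-1) fails. That example leaves room for hope. It lets down a single voter, and it disappears if we allow a second spare project or 20% more money. Could a slight relaxation of FS-1 be guaranteed to everyone, or at least to most voters?

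We show that it cannot, and we determine what can be guaranteed instead. The table gives the number of voters who can always be brought within $k$ projects of their fair share. Fair shares refer to the original budget $b$. The bounds hold for every $k\ge1$, and the negative ones hold already for unit costs.

| Spending limit | Number of voters |
|---|---|
| $b$ | exactly $2$ |
| $b+b/n$ | $\Theta(\log n/\log\log n)$ |
| $(1+\varepsilon)b$ with $(\ln n)/n\le\varepsilon\le1/2$ | $\Theta(\sqrt{\varepsilon n\log(1/\varepsilon)})$ |
| $(1+\varepsilon)b$ with $\varepsilon\ge1/2$ | $\Theta(\min\{n,\sqrt{\varepsilon n}\})$ |
| $\lfloor (n+1)^2/4\rfloor\cdot b/n$ (and no smaller limit) | all $n$ |

The obstacle is that shares add up to the money spent. A voter who approves everything collects a share from each project bought for someone else, and a few such voters can absorb all the spare money. The harder part is to show that no profile is substantially worse than those built on this idea.

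Real elections have many voters and few projects, so we also give tight bounds in terms of the number $m$ of projects. Within the budget, FS-1 can be guaranteed to a $\Theta(1/m)$ fraction of the voters. A second spare project raises this to $\Theta((\log m)/m)$. No constant number of further projects improves that order, even together with constant-factor overspending and a constant-factor reduction of the fair shares.

Finally, Maly et al. asked whether FS-1, when it is satisfiable, can be combined with extended justified share, with local fair share, or with priceability. All three answers are negative.

Later work has studied the share through guarantees for groups. Brill et al. (2023) include it in their framework of satisfaction functions, and Maly (2023) shows that its core can be empty. To our knowledge, the three-voter example was the only bound on how many voters can receive FS-1. Counting the agents who receive an individual guarantee is the idea behind *democratic fairness* (Segal-Halevi and Suksompong, 2019), and Gourvès et al. (2025) ask a similar question for a divisible budget. Those models have no cost sharing. Voters who approve everything were used by Brill et al. (2022) to rule out approximations of individual representation.

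**Roadmap.** Section 2 fixes the model. Section 3 treats the exact budget, Section 4 larger budgets, and Section 5 the number of projects. Section 6 concerns other fairness criteria. The two longest proofs are in the appendix.

## 2 The Model

An *election* consists of a set $\mathcal P$ of $m$ projects with positive rational costs $c(p)$, a positive rational budget limit $b$, and $n\ge2$ agents with approval ballots $A_i\subseteq\mathcal P$. Every project has at least one supporter. A set $\pi\subseteq\mathcal P$ is a *feasible allocation* if its total cost $c(\pi)$ is at most $b$. An election has *unit costs* if, in a suitable unit of money, all costs are $1$ and $b$ is an integer.

**Definition 1 (Share and fair share).** The *weight* $w(p)$ of a project is its cost divided by its number of supporters, and $w(Y)=\sum_{p\in Y}w(p)$. The *share* of agent $i$ in $Y\subseteq\mathcal P$ and the *fair share* of $i$ are
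$$\sigma_i(Y)=w(Y\cap A_i)\qquad\text{and}\qquad f_i=\min\{b/n,\ \sigma_i(\mathcal P)\}.$$

**Definition 2 (Covering and serving).** A set $Y$ *covers* $i$ if $\sigma_i(Y)\ge f_i$. It *$k$-serves* $i$ if it covers $i$ after adding at most $k$ projects, which may depend on $i$. For $k=1$ we say that it *serves* $i$.

So a feasible allocation satisfies FS if it covers everyone, and FS-1 if it serves everyone. Note that $\mathcal P$ covers everyone.

**Definition 3 (Guarantee).** For $k\ge1$ and $\varepsilon\ge0$, let $S_k(n,\varepsilon)$ be the largest integer $s$ such that every election with $n$ agents has a set of cost at most $(1+\varepsilon)b$ that $k$-serves at least $s$ agents.

Unless we specify another budget, we measure money in units of $b/n$. Then $b=n$ and $f_i\le1$. We write $x^+=\max\{x,0\}$ and define the *shortfall* of $Y$ as $\Delta(Y)=\sum_i(1-\sigma_i(Y))^+$. Since shares sum to costs,
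$$c(Y)=n-\Delta(Y)+\sum_i(\sigma_i(Y)-1)^+. \tag{1}$$

In our constructions, a *generalist* is an agent who approves all projects. The other agents are *ordinary*.

## 3 Fair Share within the Budget

Our basic tool is to stop buying just before enough agents are covered, and then to discard what is not needed.

**Lemma 1.** *Let $s\ge1$ be an integer, and suppose that $Y\cup\{q\}$ covers at least $s$ agents for some project $q$. Then some $\pi\subseteq Y$ serves at least $s$ agents and satisfies*
$$c(\pi)\le n-\Delta(Y)+\min\left\{\left\lfloor\tfrac{(s-1)^2}{4}\right\rfloor,\ (s-1)(w(Y)-1)^+\right\}.$$

*Proof.* If $\emptyset$ covers $s$ agents, take $\pi=\emptyset$. Otherwise, list the projects of $Y$, followed by $q$. Let $\pi_0\subseteq Y$ be the longest initial segment that covers fewer than $s$ agents. It serves every agent covered by the next segment. We can therefore choose a set $S$ of exactly $s$ agents served by $\pi_0$ that includes all agents covered by $\pi_0$.

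Let $\pi$ be a minimal subset of $\pi_0$ that serves all of $S$. It covers some number $K\le s-1$ of agents, all of them in $S$. Every $p\in\pi$ is approved by one of the $s-K$ uncovered members of $S$, since otherwise $\pi\setminus\{p\}$ would still serve $S$. These members have shares below $1$, so $w(\pi)\le s-K$.

Only covered agents can have a share above $1$, and no share exceeds $w(\pi)$. By (1),
$$c(\pi)\le n-\Delta(Y)+K\,(w(\pi)-1)^+.$$
The last term is at most $K(s-1-K)\le\lfloor(s-1)^2/4\rfloor$. It is also at most $(s-1)(w(Y)-1)^+$. ∎

For $s=2$ the lemma requires no overspending. This turns out to be all that one can promise.

**Theorem 2.** *For all $n\ge2$ and $k\ge1$, we have $S_k(n,0)=2$. For $n\ge3$, the upper bound holds even for unit costs and with every project approved by $n-1$ agents.*

*Proof.* For the lower bound, apply Lemma 1 with $Y=\mathcal P$ and $s=2$.

For the upper bound, let $n\ge3$ and $t=(n-1)(2k+1)$. Take one generalist and $n-1$ ordinary agents. For each ordinary agent $j$, create $t$ projects of cost $1$ approved by everyone except $j$. Thus $m=(n-1)t$. Set
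$$b=\frac{n(n-2)t}{n-1}=m-(2k+1).$$
The whole ballot of an ordinary agent has weight $(n-2)t/(n-1)=b/n$. Such an agent is therefore $k$-served only if at most $k$ of their projects are omitted.

Any two ordinary ballots together contain all projects. So a set that $k$-serves two ordinary agents omits at most $2k$ projects and is not feasible. ∎

Maly et al. experimented with deleting projects that have little support, or whose supporters cannot afford them. Neither operation deletes anything from this election.

For $k=1$, far fewer projects suffice. The next example extends the three-voter example of Maly et al.

**Example 1.** Take $N\ge3$ agents, projects $p_1,\dots,p_N$, and $b=N$. Agent $i$ approves all projects except $p_i$. All projects have the same cost $\hat c$, where
$$\frac N{N-1}<\hat c<\frac{N-1}{N-2}.$$
Every fair share is $1$, and $N-2$ projects have weight $(N-2)\hat c/(N-1)<1$. So an agent is served exactly when at least $N-2$ of their projects are selected. A feasible allocation has at most $N-2$ projects, and hence serves at most two agents.

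## 4 Fair Share with a Larger Budget

We first determine how much money is needed to serve everyone.

**Theorem 3.** *For all $n\ge2$, $k\ge1$ and $\varepsilon\ge0$,*
$$\min\{n,\ \lfloor2\sqrt{\varepsilon n}\rfloor+1\}\le S_k(n,\varepsilon)\le2\sqrt{(1+\varepsilon)n}.$$
*Moreover, $S_k(n,\varepsilon)=n$ if and only if $(1+\varepsilon)n\ge\lfloor(n+1)^2/4\rfloor$. The negative statements hold for unit costs.*

*Proof.* Let $1\le s\le n$. By Lemma 1, we can serve $s$ agents at cost at most $n+\lfloor(s-1)^2/4\rfloor$. This gives the lower bound. For $s=n$, this cost equals $\lfloor(n+1)^2/4\rfloor$.

Conversely, we use a profile of the same shape as Brill et al. (2022, Theorem 3). Take $K=\lfloor(s-1)/2\rfloor$ generalists. Each ordinary agent approves $t$ projects of weight $1/t$ that no other ordinary agent approves. All projects cost $(K+1)/t$, so we have unit costs when $K+1$ divides $t$.

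A set that $k$-serves $s$ agents $k$-serves at least $s-K$ ordinary ones. It therefore costs at least
$$(s-K)(K+1)(1-k/t)=\lfloor(s+1)^2/4\rfloor\,(1-k/t).$$
Letting $t$ grow, we see that $S_k(n,\varepsilon)\ge s$ implies $(1+\varepsilon)n\ge\lfloor(s+1)^2/4\rfloor\ge s^2/4$. ∎

These bounds are within a constant factor of each other for $\varepsilon\ge1/2$, once we cap the upper bound at $n$. For small $\varepsilon$, neither has the right order in general.

**Theorem 4.** *Let $n\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$. Let $g$ be the positive solution of*
$$g\,\ln\Bigl(1+\frac g{\varepsilon n}\Bigr)=\ln\frac1\varepsilon. \tag{2}$$
*Then $g/12\le S_k(n,\varepsilon)\le7g$. The upper bound holds for unit costs.*

The left side of (2) increases with $g$, and $g\ge1$ because $\varepsilon+1/n\le1$. If $\varepsilon n\ge\ln(1/\varepsilon)$, the inequalities $u/(1+u)\le\ln(1+u)\le u$ place $g$ between $\sqrt{\varepsilon n\ln(1/\varepsilon)}$ and twice that value. If $\varepsilon=1/n$, then $g\ln(1+g)=\ln n$. This gives the second and third rows of our table.

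*Proof of the upper bound.* Let $K=\lceil5g\rceil$ and $a=\lceil g\rceil$. Since $K+a-1\le7g$, we may assume $n\ge K+a$. Take $K$ generalists and $n-K$ ordinary agents.

For $\rho\in(0,1)$, let $\mathbf T$ be a random set that contains each ordinary agent independently with probability $\rho$. For every set $T$ of ordinary agents, create a project of weight $\Pr[\mathbf T=T]/\rho$, approved by $T$ and the generalists. Each ordinary ballot then has weight exactly $1$.

For any set $S$ of $a$ ordinary agents, the union of their ballots costs
$$\begin{aligned}\frac1\rho\,\mathbb E\bigl[(K+|\mathbf T|)\,\mathbf 1_{\mathbf T\cap S\ne\emptyset}\bigr]&=\Bigl(\frac K\rho+n-K\Bigr)-(1-\rho)^a\Bigl(\frac K\rho+n-K-a\Bigr)\\&\ge\Bigl(\frac K\rho+n-K\Bigr)\bigl(1-(1-\rho)^a\bigr).\end{aligned}$$
For $\rho=K/(K+5\varepsilon n)$, the first factor is $(1+5\varepsilon)n$. Also $(1-\rho)^a\le(1+g/(\varepsilon n))^{-g}=\varepsilon$. The cost is thus at least $(1+5\varepsilon)(1-\varepsilon)n>(1+\varepsilon)n$. By continuity, we can choose a rational $\rho$ for which the cost still exceeds $(1+\varepsilon)n$.

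Now split each project into pieces of cost $1/t$ with the same supporters, where $t$ is a large common denominator of the costs. A set that $k$-serves all of $S$ omits at most $ak$ pieces from their ballots. For large $t$, it therefore costs more than $(1+\varepsilon)n$. So at most $K+a-1$ agents can be $k$-served. ∎

For the lower bound, we need a second tool. If a few agents are comfortably above their fair share, we can cut spending on the rest of the electorate while still serving half of those few.

**Lemma 5.** *Let $0\le\delta\le1$ and $t>0$. Suppose that at least $n/2$ agents have $\sigma_i(Y)\le1$ and at least $2t$ agents have $\sigma_i(Y)\ge1+\delta$. Then there are $Y'\subseteq Y$ and a project $q$ such that $Y'\cup\{q\}$ covers at least $t$ agents and $\Delta(Y')\ge\delta n/10$.*

*Proof.* For $\delta=0$, take $Y'=Y$. Otherwise, let $R$ be the set of agents with $\sigma_i(Y)\le1$. Represent each $p\in Y$ by an interval whose length is $w(p)$ times its number of supporters in $R$. The total length is at most $|R|$, so we can lay these intervals end to end in $[0,|R|]$.

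Cut $[0,|R|]$ into $J=\lceil4/\delta\rceil\le5/\delta$ equal cells. Assign each project to one cell containing its right endpoint, and let $G_j$ be the set assigned to cell $j$.

Consider an agent with $\sigma_i(Y)\ge1+\delta$. If $Y\setminus G_j$ does not cover $i$, then $\sigma_i(G_j)>\sigma_i(Y)-1\ge\delta\sigma_i(Y)/2$. This happens for at most $2/\delta\le J/2$ cells. By averaging, some $Y\setminus G_j$ covers at least $t$ agents.

At most one project outside $G_j$ overlaps cell $j$ in positive length. Call it $q$, choosing $q$ arbitrarily if there is none. The intervals of $Y'=Y\setminus(G_j\cup\{q\})$ have total length at most $|R|-|R|/J$. Hence $\Delta(Y')\ge|R|/J\ge\delta n/10$. ∎

*Proof of the lower bound in Theorem 4.* The plan is to serve many more agents than needed. Then either Lemma 5 applies, or we save enough by keeping only the projects of a random sample of them.

By Theorem 2, we may assume $g\ge24$. We will serve $s=\lfloor g/8\rfloor\ge\max\{3,g/12\}$ agents. Write $x=\varepsilon n$, $\ell=\ln(1/\varepsilon)$ and $z=\varepsilon^{1/8}$. From (2) we get $g/x=e^{\ell/g}-1\le(\ell/g)\,\varepsilon^{-1/24}$. Since $\ell\le5\varepsilon^{-1/12}$, this gives
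$$s^2\le\frac{g^2}{64}\le\frac{x}{12z}.$$
Set $h=\lceil5s^2/z\rceil$, $r=h+2s$ and $\delta=\varepsilon/z\le1$. Then $r\le6s^2/z\le x/(2z^2)$, and consequently
$$r\le n/2,\qquad r\delta\le x/2,\qquad \delta n/10\ge s^2. \tag{3}$$

We may assume that $\emptyset$ covers fewer than $r$ agents. List the projects in any order, and let $Y$ be the longest initial segment that covers fewer than $r$ agents. Choose a set $M$ of $r$ agents served by $Y$ that includes all agents covered by $Y$. The $n-r\ge n/2$ agents outside $M$ have shares below $1$.

If at least $2s$ agents have $\sigma_i(Y)\ge1+\delta$, then Lemma 5, Lemma 1 and (3) give a feasible allocation serving $s$ agents.

Otherwise, choose $R\subseteq M$ with $|R|=h$ and $\sigma_i(Y)\le1+\delta$ for all $i\in R$. Draw a uniformly random $s$-element set $S\subseteq R$, and let $\pi=Y\cap\bigcup_{i\in S}A_i$. This set serves $S$.

Fix $p\in Y$. Let $\rho=\rho_p$ be the fraction of $R$ approving $p$, and let $\theta=\Pr[p\in\pi]$. The project has at most $2s+\rho h$ supporters in $M$. We claim that
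$$(2s+\rho h)\,\theta\le\rho\,(r+x/4). \tag{4}$$

- If $\rho\ge8s/(8s+x)$, then $2s\le\rho(2s+x/4)$, and (4) follows from $\theta\le1$.
- If $\rho\le1/(2s)$, we use $\theta\le s\rho$. The left side of (4) is then at most $\rho(2s^2+h/2)\le\rho h$.
- In the remaining case, compare $S$ with $s$ independent draws from $R$. These are distinct except with probability at most $s^2/h\le z/5$. Using (2) and $8s\le g$, we get
$$1-\theta\ge(1-\rho)^s-z/5\ge(1+8s/x)^{-s}-z/5\ge4z/5.$$
Since $\rho>1/(2s)$, this yields $\rho h(1-\theta)\ge2s$. So the left side of (4) is again at most $\rho h$.

Multiply (4) by $w(p)$ and sum over $p\in Y$. The sum $\sum_pw(p)\rho_p$ is the average share in $R$, so it is at most $1+\delta$. Adding the shares of the agents outside $M$ and using (3), we obtain
$$\mathbb E[c(\pi)]\le n-r+(r+x/4)(1+\delta)\le n+r\delta+x/2\le(1+\varepsilon)n.$$
Some choice of $S$ therefore meets the spending limit. ∎

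## 5 Fair Share with Few Projects

The elections in Section 3 have at least as many projects as agents. When the number of projects is fixed, a positive fraction of the agents can always be served.

**Theorem 6.** *Every election with $m$ projects has a feasible allocation that serves at least $n/(1100m)$ agents. For every $m\ge3$ and every multiple $n$ of $m$, there is an election in which no feasible allocation serves more than $2n/m$ agents.*

The first statement is proved in the appendix. For the second, replace each agent in Example 1 (with $N=m$) by $n/m$ copies. This divides all shares and fair shares by the same factor.

Example 1 relies on the budget falling just short of one more project. A little extra room gains a logarithmic factor, and much more room gains nothing further in order.

**Theorem 7.**

1. *There is an absolute constant $C>0$ such that every election with $m\ge2$ projects has a set of cost at most $(1+1/m)b$ that serves at least $Cn(\ln m)/m$ agents. It also has a feasible allocation that $2$-serves that many agents.*
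2. *Fix $k\ge1$, $\beta\ge1$ and $0<\alpha\le1$. For all sufficiently large $m$, there is a unit-cost election with $m$ projects in which every set of cost at most $\beta b$ brings only an $O((\log m)/m)$ fraction of the agents $i$ within $k$ projects of a share of $\alpha f_i$. The implied constant depends on $k$, $\alpha$ and $\beta$.*

*Proof of part 2.* Let $\lambda=\lceil4e^2\beta/\alpha\rceil$ and $t=\lceil2(k+\ln m)/\alpha\rceil$. Take $m$ projects of cost $1$ and one ordinary agent for each of the $M=\binom mt$ ballots of size $t$. Each project has $d=Mt/m$ ordinary supporters. Add $(\lambda-1)d$ generalists. They form a fraction of at most $\lambda t/m=O((\log m)/m)$ of the agents.

An ordinary ballot has weight $t/(\lambda d)=m/(\lambda M)$. Set $b=\lceil nm/(\lambda M)\rceil$, so that this weight is the agent's fair share. For large $m$ we have $b\le2m/\lambda$. A set $\pi$ of cost at most $\beta b$ thus contains at most an $\alpha/(2e^2)$ fraction of the projects.

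An ordinary agent needs at least $\alpha t-k\ge\alpha t/2$ approved projects in $\pi$, and hence at least $j=\lceil\alpha t/2\rceil\ge\ln m$. By a union bound, the fraction of ordinary agents who have that many is at most
$$\binom tj\Bigl(\frac\alpha{2e^2}\Bigr)^j\le\Bigl(\frac{et}j\cdot\frac\alpha{2e^2}\Bigr)^j\le e^{-j}\le\frac1m.\qquad∎$$

Part 1 is proved in the appendix.

## 6 Relationships with Other Criteria

Even when everyone can be served, other fairness requirements can prevent it almost entirely. We recall three criteria studied by Maly et al. (2023). A feasible allocation $\pi$ satisfies:

- *extended justified share* (EJS) if, whenever all members of a non-empty group $G$ approve all of $P$ and $c(P)\le|G|b/n$, some $i\in G$ has $\sigma_i(\pi)\ge\sigma_i(P)$;
- *local fair share* (Local-FS) if, for each $p\notin\pi$, the set $\pi\cup\{p\}$ covers some supporter of $p$;
- *priceability* if, for some common allowance, the agents can pay for exactly the projects in $\pi$, each contributing only to approved projects, so that the supporters of any $p\notin\pi$ have at most $c(p)$ left in total.

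**Proposition 8.** *For every $n\ge4$, there is an election with $n$ agents that has an FS-1 allocation, but in which every feasible allocation satisfying EJS, Local-FS or priceability serves at most three agents.*

*Proof.* Start from Example 1 with $N=n-1$, and note that $N<(N-1)\hat c<N+1$. Let $\eta=((N-1)\hat c-N)/2$. Add an agent $0$ whose ballot consists of two new projects $q$ and $q'$, with costs $1$ and $1-\eta$. Nobody else approves them. Set $b=N+1$, so that all fair shares are $1$.

Any $N-1$ of the old projects form a feasible allocation. It serves the old agents, and it serves agent $0$ through $q$.

Now let $\pi$ be feasible and serve more than three agents. By Example 1, it contains at least $N-1$ old projects. This leaves at most $1-2\eta$, so $\pi$ contains neither $q$ nor $q'$. The group $\{0\}$ with $P=\{q\}$ violates EJS, and $q'$ violates Local-FS. For priceability, the $N$ old agents must pay more than $N$, so the allowance exceeds $1$. Then agent $0$ has more than $c(q)$ left. ∎

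In particular, no rule satisfies EJS and also returns an FS-1 allocation whenever one exists.

## 7 Conclusion

We have determined, exactly or up to constant factors, how many voters can be guaranteed their fair share up to $k$ projects. For any fixed $k$ and any constant factor of overspending, they form a vanishing fraction of the electorate in the worst case. This supports the move by Maly et al. from fair share to local and group-based criteria.

We have not optimised the constants, and it would be interesting to know whether $2/m$ is the exact fraction in Theorem 6. Our constructions also use ballots that approve all or nearly all projects. Since many cities limit the length of ballots, the guarantees under such limits deserve study.

## A Full Proofs

### A.1 Common Setup

In both remaining proofs, we want to serve at least $\kappa n$ agents, for some $0<\kappa\le1/8$. We may assume that $\emptyset$ serves fewer.

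List the projects in any order. Let $Y_0$ be the longest initial segment that covers fewer than $n/2$ agents, and let $q$ be the next project. More than $n/2$ agents have a share below $1$ in $Y_0$, and hence in all its subsets.

Let $H$ be the set of agents covered by $Y_0\cup\{q\}$ but not served by $\emptyset$. Then $|H|\ge3n/8$, and every project approved by a member of $H$ has weight below $1$. The *bundle* of $i\in H$ is $B_i=A_i\cap Y_0$. Note that $B_i\cup\{q\}$ covers $i$.

For $Y\subseteq Y_0$, Lemmas 1 and 5, with $s=\lceil\kappa n\rceil$ and $t=\kappa n$, give two facts.

**(A)** If $Y\cup\{q\}$ covers at least $\kappa n$ agents, then at least $\kappa n$ agents can be served at cost at most $n-\Delta(Y)+\kappa n(w(Y)-1)^+$.

**(B)** Suppose at least $2\kappa n$ agents have $\sigma_i(Y)\ge1+\delta$, where $10\kappa(w(Y)-1)^+\le\delta\le1$. Then some feasible allocation serves at least $\kappa n$ agents.

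### A.2 Proof of the Guarantee in Theorem 6

Let $\kappa=1/(1100m)$. We maintain a set $U$ of agents, initially $H$, together with
$$Y=\bigcup_{i\in U}B_i,\qquad T=(w(Y)-1)^+\le m,\qquad\delta=10\kappa T\le1.$$
Call $p\in Y$ *split* if some member of $U$ does not approve it. Apply the following steps as long as possible, updating $Y$, $T$ and $\delta$ each time.

1. If a split project has fewer than $n/(16m)$ supporters in $U$, delete them from $U$. Otherwise, if it has fewer than $n/(16m)$ non-supporters in $U$, delete those.
2. If some members of $U$ have $w(B_i)>1+\delta$, count them. If there are at least $2\kappa n$, we are done by (B). Otherwise, delete them all.

Each project triggers step 1 at most once. Between two executions of step 2, the set $Y$ must shrink, so step 2 occurs at most $m$ times. We thus end with
$$|U|\ge3n/8-n/16-2\kappa mn\ge n/4.$$

Let $Q$ be the final set of split projects. Every $i\in U$ approves all of $Y\setminus Q$ and has $\sigma_i(Y)\le1+\delta$. Hence $T\le w(Q)+\delta$, which gives $T\le2w(Q)$. If $Q=\emptyset$, then $T=0$, and (A) finishes the proof.

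Otherwise, let $u_p$ be the number of supporters of $p$ in $U$, and write $\lambda(G)=\sum_{p\in G}w(p)u_p$. Sort $Q$ by non-increasing weight. Let $G$ be the shortest initial segment with $\sum_{p\in G}u_p>|U|/2$, or $G=Q$ if there is none. Let $p^*$ be the last project of $G$.

Since step 1 no longer applies, $\lambda(G)\ge w(G)\,n/(16m)$. If $G\ne Q$, we also have
$$\lambda(G)\ge w(p^*)\,n/8\ge w(Q\setminus G)\,n/(8m).$$
In either case, $\lambda(G)\ge w(Q)\,n/(24m)$. So one of the sets $\{p^*\}$ and $G\setminus\{p^*\}$, call it $G'$, satisfies
$$\lambda(G')\ge\frac{nT}{96m}\ge11\kappa nT.$$

At least $\kappa n$ members of $U$ approve nothing in $G'$. Indeed, there are at least $n/(16m)$ such members if $G'=\{p^*\}$, and at least $|U|/2$ otherwise. They are covered by $(Y\setminus G')\cup\{q\}$. Finally,
$$\Delta(Y\setminus G')\ge\sum_{i\in U}\bigl(1-\sigma_i(Y\setminus G')\bigr)\ge\lambda(G')-\delta n\ge\kappa nT.$$
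Applying (A) to $Y\setminus G'$ gives a feasible allocation serving at least $\kappa n$ agents. ∎

### A.3 Proof of Theorem 7, Part 1

The second statement follows from the first by dropping the most expensive project of the set, if it is non-empty. This multiplies its cost by at most $1-1/m$. For the first statement, Theorem 6 lets us assume that $m$ exceeds a suitable absolute constant. Set
$$L=\ln m,\qquad\gamma=\frac L{32m},\qquad\kappa=\frac\gamma{1000},\qquad\xi=32\kappa L\sqrt m.$$
For large $m$, we have $L\ge1$ and $\gamma\le1$, and both $\xi$ and $16L\gamma$ are at most $1/(4L)$.

Replace every bundle of weight above $2$ by a minimal subset of weight at least $2$. All bundles now have weight below $3$, and $B_i\cup\{q\}$ still covers $i$. Call $d_i=(w(B_i)-1)^+$ the *surplus* of $i$. Bundles with surplus below $1$ are unchanged.

We will delete projects at random, and we need many bundles to survive. To this end we use the standard device of planting one bundle in the random set.

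**Claim.** *Let $Z\subseteq Y_0$ contain each project independently with some probability. Let $V\subseteq H$ satisfy $|V|\ge n/(16L)$ and $\Pr[B_j\subseteq Z]\ge m^{-1/2}$ for all $j\in V$. Draw $\mathbf j\in V$ uniformly and independently of $Z$, and put $Z^*=Z\cup B_{\mathbf j}$. Call a set* rich *if it contains the bundles of at least $2\kappa n$ members of $V$. Then every set $X$ that is not rich satisfies*
$$\Pr[Z^*=X]\le\xi\Pr[Z=X].$$
*In particular, $Z^*$ is rich with probability at least $1-\xi$.*

*Proof.* Given $\mathbf j=j$, the set $Z^*$ is distributed as $Z$ conditioned on $B_j\subseteq Z$. Hence
$$\Pr[Z^*=X]=\frac1{|V|}\sum_{j\in V:\,B_j\subseteq X}\frac{\Pr[Z=X]}{\Pr[B_j\subseteq Z]}\le\frac{2\kappa n\sqrt m}{|V|}\Pr[Z=X]\le\xi\Pr[Z=X].\qquad∎$$

Order $H$ by non-decreasing surplus, and let $U_i$ be the initial segment ending with $i$. Call $i$ *late* if $|U_i|\ge n/8$. For $p\in Y_0$ and $i\in H$, define
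$$o_p(i)=\frac{|\{j\in U_i:p\in B_j\}|}n,\qquad y_p(i)=\min\Bigl\{1,\frac{o_p(i)}\gamma\Bigr\},$$
$$W_i=\sum_pw(p)y_p(i),\qquad T_i=\max\{W_i-1,\ 1/L\}.$$
Since bundles have weight below $3$, we have $W_i\le3/\gamma$, and so $T_i\le3/\gamma$.

**Case 1: some late agent $i$ has $d_i\le\gamma T_i/16$.** Here the surpluses in $U_i$ are small, so random deletions create a shortfall.

Write $U=U_i$, $d=d_i<1$ and $o_p=o_p(i)$. Let $Z$ contain each $p$ independently with probability $z_p=o_p/(o_p+\gamma)$. Then
$$\sum_{j\in U}\ln\frac1{\Pr[B_j\subseteq Z]}=n\sum_{p:\,o_p>0}o_p\ln\Bigl(1+\frac\gamma{o_p}\Bigr)\le n\gamma m=\frac{nL}{32}.$$
So at most $n/16$ members of $U$ have $\Pr[B_j\subseteq Z]<m^{-1/2}$. The others form a set $V$ with $|V|\ge n/16$, to which we apply the claim.

For $X\subseteq Y_0$, let $D(X)=\sum_{p\in Y_0\setminus X}w(p)o_p$. The bundles in $U$ are unchanged and have weight at most $1+d$. Therefore
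$$\Delta(X)\ge n\,(D(X)-d)\qquad\text{and}\qquad(w(Z^*)-1)^+\le d+w(Z\setminus B_{\mathbf j}).$$
Whenever $Z^*$ is rich, (A) thus lets us serve at least $\kappa n$ agents at cost at most $(1+F)n$, where
$$F=2d+\kappa\,w(Z\setminus B_{\mathbf j})-D(Z^*).$$

Let $\nu_p=\Pr[p\in B_{\mathbf j}]$ and $\Phi=\mathbb E[w(Z\setminus B_{\mathbf j})]=\sum_pw(p)z_p(1-\nu_p)$. The identity $o_p(1-z_p)=\gamma z_p$ gives
$$\mathbb E[D(Z^*)]=\gamma\Phi\qquad\text{and}\qquad\mathbb E[D(Z)]=\gamma\,\mathbb E[w(Z)]\le\gamma(\Phi+2).$$

Next we bound $d$. Since $2z_p\ge y_p(i)$ and $y_p(i)\le1$, we have
$$2\Phi\ge W_i-\sum_pw(p)\nu_p\ge W_i-1-d.$$
Hence $T_i\le2\Phi+d+1/L$. The case assumption then yields $d\le\gamma(2\Phi+1/L)/15$.

By the claim, the outcomes in which $Z^*$ is not rich contribute at most $\xi\,\mathbb E[D(Z)]$ to $\mathbb E[D(Z^*)]$. Therefore
$$\begin{aligned}\mathbb E[F\cdot\mathbf 1_{Z^*\text{ rich}}]&\le2d+\kappa\Phi-\gamma\Phi+\xi\gamma(\Phi+2)\\&\le\gamma\Phi\Bigl(\frac4{15}+\frac1{1000}-1+\xi\Bigr)+\gamma\Bigl(\frac2{15L}+2\xi\Bigr)\le\frac\gamma L=\frac1{32m}.\end{aligned}$$
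As $Z^*$ is rich with probability at least $1/2$, some rich outcome has $F\le1/m$. This settles Case 1.

**Case 2: every late agent $i$ has $d_i>\gamma T_i/16$.** Here the surpluses are large, and we aim for (B).

Let $P_i=\prod_{p\in B_i}y_p(i)$. If $i$ is the $t$-th agent whose bundle contains $p$, then $y_p(i)=\min\{1,t/(\gamma n)\}$. Hence
$$\sum_{i\in H}\ln\frac1{P_i}\le m\sum_{t\ge1}\Bigl(\ln\frac{\gamma n}t\Bigr)^+\le m\int_0^{\gamma n}\ln\frac{\gamma n}t\,dt=\frac{nL}{32}.$$
So at most $n/16$ agents have $P_i<m^{-1/2}$. Fewer than $n/8$ members of $H$ are not late. This leaves at least $n/8$ late agents with $P_i\ge m^{-1/2}$.

Their values $T_i$ lie in $[1/L,\,96m/L]$. For large $m$, this range is covered by at most $2L$ intervals of the form $[a,2a]$. Among these agents there is thus a set $V$, of size at least $n/(16L)$, whose values $T_j$ are within a factor of $2$ of each other.

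Let $i$ be the last member of $V$, and put $\delta=\gamma T_i/32\in(0,1]$. By the case assumption, every $j\in V$ has $w(B_j)\ge1+\delta$.

Let $Z$ contain each $p$ independently with probability $y_p(i)$. For $j\in V$ we have $y_p(i)\ge y_p(j)$, so $\Pr[B_j\subseteq Z]\ge P_j\ge m^{-1/2}$ and the claim applies.

Planting only matters for projects with $y_p(i)<1$. For these,
$$\Pr[p\in B_{\mathbf j}]\le\frac{n\,o_p(i)}{|V|}\le16L\gamma\,y_p(i).$$
Hence $\mathbb E[w(Z^*)]\le(1+16L\gamma)W_i$. Some rich set $Y$ therefore satisfies
$$w(Y)\le\frac{1+16L\gamma}{1-\xi}\,W_i\le\Bigl(1+\frac1L\Bigr)(1+T_i)\le1+3T_i.$$
At least $2\kappa n$ agents have a share of at least $1+\delta$ in $Y$, and $10\kappa(w(Y)-1)^+\le30\kappa T_i\le\delta$. By (B), some feasible allocation serves at least $\kappa n$ agents. ∎
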